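# COVE: Minimax Episodic Configuration Selection in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit system that tunes its reward model online commits to each configuration for a whole episode, and its feedback drifts as the models are refit on shared data. For this problem, COMAS (Anonymous, 2027) has selection regret $\widetilde O(\Gamma\sqrt{S_T})$, where $\Gamma$ is an information gain and $S_T$ is the sum of squared episode lengths. We introduce COVE, a meta-controller based on covering and elimination. Under the same assumptions on the environment, its regret is $\widetilde O(\sqrt{\gamma T}+\gamma H_{\max})$, where $\gamma$ is the $T$-round information gain and $H_{\max}$ is the longest episode. More generally, one quantity gives both the regret of COVE and a lower bound on the hardest sub-pool. The two match up to logarithmic factors for every kernel family, drift exponent and episode growth rate. For a single kernel and fast-decaying drift, we obtain a closed form that is nearly optimal among deterministic controllers on every pool. For Matérn kernels, we determine the minimax exponent jointly in smoothness, drift and episode growth.

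## 1 Introduction

Contextual bandit algorithms act through a fitted reward model, so their performance depends on its family, architecture and regularization. COMAS (Anonymous, 2027) chooses this *configuration* online. A meta-controller deploys one of $K$ configurations per episode, observes the average reward, and shares information across configurations through a Gaussian process (GP).

Suppose that episodes grow like $t^\beta$ and that the drift caused by refitting decays like $t^{-\alpha}$, with $\alpha\ge1/2$. Apart from calibration and pool mismatch, Theorem 1 of that paper bounds the regret by
$$\widetilde O\Big(\big[B\sqrt{\chi\Gamma}+\chi\Gamma\big]\sqrt{S_T}+\sqrt T\Big),\qquad S_T=O(T^{1+\beta}). \tag{1}$$
Here $B$ is a norm bound, $\chi$ compares the learned kernels with a reference kernel, and $\Gamma$ is the reference information gain. The bound is $T^{3/4}$ for two configurations and $\beta=1/2$, and it can be linear on dense pools. This raises the question: ***What is the true cost of selecting configurations from episodic, drifting feedback?*** Three difficulties arise.

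① **Episodes and rounds are separate resources.** Rounds reduce noise, whereas episodes limit how many configurations can be examined. We introduce a leave-one-out width that accounts for both.

② **Drift interacts with the kernel.** Extrapolating between configurations can amplify drift, by an amount that the information gain does not determine. Our estimators balance extrapolation error, drift and noise together.

③ **The schedule may be unknown and reward-dependent.** This destroys the independence on which fixed-design estimates rely. We use predictable quota weights and learn the episode lengths online.

Our contributions are as follows.

- **A minimax characterization.** COVE has regret $\widetilde O(\Psi(T))$ for an explicit quantity $\Psi$ (Theorem 1). Every controller suffers $\Omega(\Psi(T))$ on the hardest sub-pool (Theorem 2).
- **A sharper information-gain bound.** Compared with (1), $\chi$ disappears, the leading term has the square root of the information gain, and episodes have an additive cost (Corollary 1). For a fixed pool, $T^{(1+\beta)/2}$ becomes $\sqrt T$.
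- **The price of episodes on a given pool.** We express it through Kolmogorov widths for deterministic controllers (Theorem 3). Randomization can reduce it polynomially (Proposition 1).
- **The Matérn exponent.** We determine it for all $\alpha$ and $\beta$, including on continuous configuration spaces (Corollary 2).

### 1.1 Related Works

**Kernel bandits.** Without episodes or drift, regret $\widetilde O(\sqrt{\gamma T})$ is attainable (Valko et al., 2013; Camilleri et al., 2021; Li & Scarlett, 2022) and nearly optimal for general kernels (Ma & Scarlett, 2026). Iwazaki & Takeno (2025) analyze elimination with zero or time-varying noise. Calandriello et al. (2022) repeat candidates, but their learner chooses the number of repetitions. COVE follows the phased-elimination template. The new element is a matching upper and lower bound, kernel by kernel, when repetitions are imposed and feedback drifts.

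**Misspecification.** Generic bounds multiply the model error by the square root of the dimension or information gain (Lattimore et al., 2020; Bogunovic & Krause, 2021; Liu et al., 2024). Maran & Szepesvári (2026) remove this factor by domain splitting under local spectral conditions. Our Lemma 6(b) uses the same localization idea, while Theorems 1 and 2 need no such conditions.

**Origins of the tools.** Our width is a variant of the star number (Hanneke & Yang, 2015; Foster et al., 2021). The leave-one-out covering argument and the worst case over pools follow the inference dimension of Kane et al. (2017). We use the reweighting scheme of Clarkson (1995) and the duality between moduli and linear estimators of Donoho (1994). Lemma 5 is a rank argument in the spirit of Alon (2009). Neumayer & Ullrich (2026) prove a related comparison of widths for noiseless recovery.

## 2 Preliminaries

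**Contextual bandits.** We number the rounds after calibration $1,\dots,T$. In round $t$ the learner plays $a_t$ and observes $y_t=f(x_{t,a_t})+\varepsilon_t$, where $f\in[0,1]$ and $\varepsilon_t$ is conditionally $R$-sub-Gaussian. An optimal action is denoted by $a_t^\star$.

**Episodes.** Episode $q$ starts at round $\tau_q$. The controller picks $m_q$ from a pool $\mathcal M$ of size $K$. A scheduler then picks the length $H_q$, possibly using the whole history, with $\sum_qH_q=T$. Let $\mathcal H_q$ contain that history, $m_q$ and $H_q$. The average reward of the episode is
$$\bar y_q=g(m_q)+b_q+\eta_q,\qquad \mathbb E[e^{\lambda\eta_q}\mid\mathcal H_q]\le e^{\lambda^2\sigma^2/(2H_q)}\quad(\lambda\in\mathbb R). \tag{2}$$
Here $g(m)\in[0,1]$ is the limiting value of $m$. The drift $b_q$ is defined so that $g(m_q)+b_q$ is the episode average of the pre-round conditional mean rewards. One can always take $\sigma^2=R^2+1/4$ (Anonymous, 2027, Lemma 1), and we allow any valid $\sigma\ge0$.

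**Prior information.** Each $\theta\in\Theta$ specifies a prior mean $\mu_\theta$ and a kernel matrix $K_\theta\succeq0$, with RKHS norm $\|\cdot\|_\theta$. For $B>0$, put
$$\mathcal G=\{g\in[0,1]^{\mathcal M}:\sup_\theta\|g-\mu_\theta\|_\theta\le B\},\qquad \mathcal F=\{h:\|h\|_\infty\le\tfrac12,\ \sup_\theta\|h\|_\theta\le B\}.$$
The set $\mathcal F$ is compact, convex and symmetric, and $\mathcal G-\mathcal G\subseteq2\mathcal F$. The controller knows these sets, $\sigma$, and a drift envelope $d(t)=C_dt^{-\alpha}$ with $C_d,\alpha\ge0$. The confidence radius behind (1) requires the same constants.

**Performance measure.** Let $m^\star$ maximize $g$. The selection regret and the pool mismatch are
$$\mathfrak R^g_T=\sum_qH_q\,[g(m^\star)-g(m_q)],\qquad M_T^{\rm pool}=\sum_t[f(x_{t,a_t^\star})-g(m^\star)].$$
The total regret is $\mathfrak R_T=\mathfrak R_{\rm cal}+\sum_t[f(x_{t,a_t^\star})-f(x_{t,a_t})]$, where $\mathfrak R_{\rm cal}$ is the calibration regret. The notation $\widetilde O$ hides powers of $\log(KT/\delta)$ and constants depending on $\sigma,C_d,\alpha,\beta$.

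## 3 COVE: Covering and Elimination

COVE replaces only the meta-controller. The base learners and their shared dataset are unchanged.

### 3.1 Choosing the Configurations to Deploy

For a pair $e=(m,m')$, write
$$\partial h(e)=h(m)-h(m'),\qquad E_\epsilon(h,e)=(|h(m)|-\epsilon)_+^2+(|h(m')|-\epsilon)_+^2 .$$
Thus $E_\epsilon$ is the part of the signal that a drift of size $\epsilon$ cannot erase.

**Definition 1 (Leave-one-out width).** $W(n,t,\epsilon)$ is the largest $\Delta$ for which there are pairs $e_1,\dots,e_n$, with repetitions allowed, and $h_1,\dots,h_n\in\mathcal F$ such that for every $i$,
$$\partial h_i(e_i)\ge\Delta,\qquad \sum_{j\ne i}E_\epsilon(h_i,e_j)\le\sigma^2n/t .$$

The width is nonincreasing in $t$ and nondecreasing in $\epsilon$. It never exceeds its value at $n=1$, which is $W_1=\max_{h\in\mathcal F,e}\partial h(e)\le1$.

Fix an active set $\mathcal P\subseteq\mathcal M$ and parameters $n,u,\epsilon$, and let $\bar W=W(n,u,\epsilon)$. A *block* is a list $S$ of $8n-1$ pairs from $\mathcal P^2$. It *resolves* $e$ if
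$$\omega(e\mid S):=\max\Big\{\partial h(e):h\in\mathcal F,\ \sum_{e'\in S}E_\epsilon(h,e')\le\sigma^2n/u\Big\}\le\bar W .$$
Give every pair in $\mathcal P^2$ weight one. Repeat the following $L=\lceil17\log(2KT/\delta)\rceil$ times: choose a block that resolves at least $3/4$ of the total weight, and double the weights of the unresolved pairs. Lemma 2 shows that this is always possible.

### 3.2 Estimating Differences

A *visit* to $m$ with quota $r=u/n$ deploys $m$ in consecutive episodes until their lengths total at least $r$. It returns $Y=r^{-1}\sum_q\ell_q\bar y_q$, where $\ell_q$ is the smaller of $H_q$ and the unfilled quota.

Let $s_1,s_2,\dots$ list the endpoints of a block $S$ with multiplicity, and let $Y_j$ be the result of visiting $s_j$. For a pair $e$, choose $w$ to minimize
$$\max_{h\in\mathcal F}\Big|\partial h(e)-\sum_jw_jh(s_j)\Big|+\epsilon\|w\|_1+\frac{\sigma}{\sqrt r}\|w\|_2 . \tag{3}$$
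Fix $\bar g\in\mathcal G$. The block estimates $\partial g(e)$ by $\partial\bar g(e)+\sum_jw_j(Y_j-\bar g(s_j))$. Let $\widehat D(e)$ be the average of these estimates over the blocks that resolve $e$.

### 3.3 The Meta-Controller

> **COVE**
>
> 1. Set $\mathcal P=\{m:\bar g(m)\ge\max\bar g-2W_1\}$, effort $u=1$, and length guess $H=1$.
> 2. Set $n=\max\{1,u/H\}$, $r=u/n$, $\epsilon=d(u)$ and $\bar W=W(n,u,\epsilon)$. Build $L$ blocks on $\mathcal P$.
> 3. Visit every endpoint of every block. After any episode longer than $H$, raise $H$ to the least power of two that is at least its length, and return to Line 2.
> 4. Remove each $m'$ with $\widehat D(m,m')>3\bar W$ for some $m\in\mathcal P$, unless this would empty $\mathcal P$.
> 5. Double $u$ and return to Line 2.

Each pass from Line 2 is an *attempt*, and the procedure stops at round $T$. With fixed tie-breaking, COVE is deterministic. Building the blocks is a finite search, whose running time we do not optimize.

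## 4 Regret Analysis

We state the assumptions and guarantees here and prove them in Appendix A.

**Assumption 1 (Drift).** With probability at least $1-\delta_{\rm stab}$, every played episode has $|b_q|\le d(\tau_q)$.

**Assumption 2 (Regularity).** $g\in\mathcal G$.

**Assumption 3 (Episode length).** For some $H_0\ge1$ and $\beta\in[0,1)$, we have $H_q\le\mathsf H(\tau_q)$, where $\mathsf H(t)=H_0^{1-\beta}\max\{t,H_0\}^\beta$.

These follow from Assumptions 1–3 of Anonymous (2027). In that paper's notation, take $B=B_m$ and $H_0=\max\{T_{\rm cal}+1,(2C_H)^{1/(1-\beta)}\}$. We need no dominating kernel, and COVE does not know $H_0$ or $\beta$.

**Definition 2 (Selection complexity).** With $N(t)=\lceil(t/H_0)^{1-\beta}\rceil$, let
$$\Psi(x)=\sup_{0<t\le x}\ t\,W\big(N(t),t,d(t)\big).$$

**Theorem 1 (Regret of COVE).** *Under Assumptions 1 and 2, the following hold with probability at least $1-\delta_{\rm stab}-2\delta$. For every $(H_0,\beta)$ such that the realized schedule satisfies Assumption 3,*
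$$\mathfrak R_T^g\le12\,\big(260L\log_2(2T)\big)^{1/(1-\beta)}\,\Psi(T/L),$$
$$\mathfrak R_T\le\mathfrak R_{\rm cal}+M_T^{\rm pool}+\mathfrak R_T^g+2H_0+\sum_{t\le T}d(t/2)+\sqrt{\tfrac T2\log\tfrac1\delta}.$$

**Proof outline.** Exchangeability shows that a random block resolves most pairs, and reweighting extends this to all pairs. Duality converts resolution into estimates with error at most $3\bar W$. Each attempt therefore costs $\widetilde O(\Psi)$, and there are $O(\log T)$ attempts.

The same bound holds when both the controller and the comparator $m^\star$ are confined to any sub-pool. In this sense it cannot be improved. Let $c_\beta=((1-\beta)/32)^{1/(1-\beta)}$.

**Theorem 2 (Matching lower bound).** *Fix any pool, kernel family and parameters $B,\sigma,C_d,\alpha,H_0,\beta,T$, with $\mu_\theta\equiv1/2$. There is a sub-pool on which every controller, possibly randomized, has an instance satisfying (2) and Assumptions 1–3 with*
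$$\Pr\big(\mathfrak R^g_T\ge c_\beta\Psi(T)/4\big)\ge1/6 .$$

Bounds in terms of $K$, $B$, $\chi$ and information gain remain valid on sub-pools. Hence no such bound, for any controller, improves on Theorem 1 by more than logarithmic factors.

For a single kernel we can also treat the full pool. Write $K_\theta(m,m')=\langle\psi_m,\psi_{m'}\rangle$, and define the Kolmogorov widths
$$\kappa_k=\min_{\dim V\le k}\ \max_{m,m'}\operatorname{dist}(\psi_m-\psi_{m'},V).$$

**Theorem 3 (Closed form on every pool).** *Let $\Theta=\{\theta\}$, $\mu_\theta\equiv1/2$, $B\max_m\|\psi_m\|\le1/2$, $\sigma>0$ and $\alpha\ge1/2$. Define*
$$\Phi_T=\max_{k\ge0}B\kappa_k\min\{T,H_0(k+1)^{1/(1-\beta)}\}+\max_{k\ge0}\min\{TB\kappa_k,\sigma\sqrt{kT}\}.$$
*On the event of Theorem 1, COVE has $\mathfrak R^g_T=\widetilde O(\Phi_T+\sigma\sqrt T)$. On the full pool, every deterministic controller has an instance with $\Pr(\mathfrak R_T^g\ge c_\beta\Phi_T/4)\ge1/4$.*

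The first summand is the price of episodes. The second is present even without them.

## 5 Explicit Rates

The upper bounds for COVE below hold on the event of Theorem 1. They also bound $\mathfrak R_T-\mathfrak R_{\rm cal}-M_T^{\rm pool}$.

### 5.1 Comparison with COMAS

Fix a constant $w_0>0$, and let
$$\gamma_s(\theta)=\max_{z\in\mathcal M^s}\tfrac12\log\det(I+w_0K_\theta[z,z]).$$

**Corollary 1.** *(a) For every $\theta$ and every integer $1\le s\le T$, with $\gamma=1+\gamma_s(\theta)$,*
$$\mathfrak R^g_T=\widetilde O\big((1+B)T\sqrt{\gamma/s}+\sqrt\gamma\,T^{1-\alpha}+\gamma H_{\max}\big).$$
*(b) For every kernel family,*
$$\mathfrak R^g_T=\widetilde O\big(\sqrt{KT}+T^{1-\alpha}+H_0K^{1/(1-\beta)}\big).$$

Taking $s=T$ and $\alpha\ge1/2$ gives the rate in the abstract.

For a direct comparison with (1), take for $s$ and $w_0$ the episode bound $\overline N_T$ and the precision $w_+$ that define $\Gamma$ in Anonymous (2027). Then $\gamma_s(\theta)\le\Gamma$, and $T/\sqrt s\le\sqrt{S_T}$ by Cauchy–Schwarz. For $\alpha\ge1/2$ and $\Gamma\gtrsim1$, we obtain
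$$\widetilde O\big((1+B)\sqrt{\Gamma S_T}+\Gamma H_{\max}\big).$$
Since $H_{\max}\le\sqrt{S_T}$, this improves (1) for every schedule, up to logarithmic factors. Our logarithms include $\log K$, which (1) does not contain.

**A different controller is necessary.** Run COMAS (UCB) on two independent configurations with prior mean $1/2$, values $1/2+\Delta$ and $1/2$, and noiseless rewards. Use $N\ge3$ equal episodes and a fixed likelihood noise. Its precision $w$ per episode lies between two positive constants, and its exploration coefficient is at least one.

If the worse configuration gets fewer than $N/10$ episodes, then the last selection of the better one requires
$$\Delta\ge(1+wN/10)^{-1/2}-(1+wN/2)^{-1/2}\ge c/\sqrt N .$$
So $\Delta=c/(2\sqrt N)$ forces regret of order $T/\sqrt N=\sqrt{S_T}$.

### 5.2 Continuous Configuration Space

**Corollary 2 (Matérn kernels).** *Let $\mathcal M\subseteq[0,1]^p$ be compact, with one Matérn-$\nu$ kernel and prior mean $1/2$. Treat the kernel and $B,\sigma,C_d,H_0>0$ as fixed, and set*
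$$\zeta=\max\Big\{\frac{\nu+p}{2\nu+p},\ \ 1-\frac{(1-\beta)\nu}{p},\ \ 1-\alpha\Big\}.$$
*COVE, run on a net of polynomial size, has $\mathfrak R^g_T=\widetilde O(T^\zeta)$. If $\mathcal M$ contains the grid $\{0,\frac1{2T},\dots,1\}^p$, then every controller has an instance on $\mathcal M$ with regret $\Omega(T^\zeta)$ with probability at least $1/6$.*

Each term is familiar in isolation, from noisy (Scarlett et al., 2017), noiseless (Bull, 2011) and misspecified (Maran & Szepesvári, 2026) optimization. The corollary shows that the three costs do not compound. The ordinary noisy exponent is attained exactly when $\beta\le2\nu/(2\nu+p)$ and $\alpha\ge\nu/(2\nu+p)$.

Regret is sublinear whenever $\alpha>0$. In contrast, the Matérn information gain (Janz et al., 2026) gives (1) the exponent $\frac{1+\beta}2+\frac{(1-\beta)p}{2\nu+p}$ on dense pools, which is at least one when $p\ge2\nu$. For $\nu=5/2$, $p=2$, $\beta=0.3$ and $\alpha\ge1/2$, the exponent falls from $0.85$ to the optimal $9/14$.

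### 5.3 Randomization

Theorem 2 uses a sub-pool, and Theorem 3 concerns deterministic controllers. Neither qualification can be removed.

**Proposition 1.** *For arbitrarily large $T$, there is a problem as in Theorem 3 with $\Psi(T)\ge T/4$ and $\Phi_T\ge T/6$, on whose full pool a randomized controller has regret $\widetilde O(T^{5/6})$ with probability at least $1-\delta$.*

## 6 Conclusion

A leave-one-out width determines the cost of episodic configuration selection on the hardest sub-pool, up to logarithmic factors. COVE attains this cost without knowing the schedule, and it removes the factor $\sqrt{S_T}$ that COMAS incurs even with two configurations. Optimal logarithmic factors, and the value of randomization on an arbitrary fixed pool, remain open.

## References

- N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combin. Probab. Comput.*, 2009.
- Anonymous. COMAS: Co-optimizing model and action-selection policy in contextual bandits. Under review at ICLR, 2027.
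- I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.
- A. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. *ICML*, 2022.
- R. Camilleri, K. Jamieson, and J. Katz-Samuels. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- D. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
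- S. Iwazaki and S. Takeno. Improved regret analysis in Gaussian process bandits: Optimality for noiseless reward, RKHS norm, and non-stationary variance. arXiv:2502.06363, 2025.
- D. Janz, A. Akhavan, and A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.
- C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
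- D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
- S. Neumayer and T. Ullrich. A sharp bound for sampling widths in the uniform norm: Kernel D-optimal designs and oversampling. arXiv:2609.15556, 2026.
- J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.

## A Leftover Proofs

### A.1 Covering and estimation

**Lemma 1 (Subsampling).** *If $k\le n$, then $W(n,t,\epsilon)\le2W(k,t,\epsilon)$.*

*Proof.* Take a system attaining $W(n,t,\epsilon)$. Consider the matrix with entries $E_\epsilon(h_i,e_j)$ for $i\ne j$ and zero diagonal. We claim that some principal $k\times k$ submatrix has all row sums at most $4\sigma^2k/t$.

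If $k\ge n/4$, any such submatrix works. Otherwise, a uniformly random principal $2k\times2k$ submatrix has expected total at most $(2k/n)^2\sigma^2n^2/t=4k^2\sigma^2/t$. Fix one whose total is no larger. At least $k$ of its rows have sum at most $4\sigma^2k/t$, and we keep $k$ of these indices.

Now halve each retained $h_i$ and use $E_\epsilon(h/2,e)\le E_\epsilon(h,e)/4$. ∎

**Lemma 2 (Covering).** *The blocks of Section 3.1 exist, and every pair in $\mathcal P^2$ is resolved by at least $L/2$ of them.*

*Proof.* In any list of $8n$ pairs, fewer than $n$ entries are unresolved by the block of the other $8n-1$ entries. Otherwise, $n$ such entries and their maximizers $h_i$ would satisfy Definition 1 with $\Delta>\bar W$.

Draw $8n$ pairs independently, proportionally to the current weights. By exchangeability, the last is unresolved by the others with probability below $1/8$. Hence a suitable block exists.

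Each step multiplies the total weight by at most $5/4$. A pair unresolved more than $L/2$ times would give $2^{L/2}<K^2(5/4)^L$. This is false for $L\ge17\log K$. ∎

**Lemma 3 (Accuracy).** *With probability at least $1-\delta_{\rm stab}-\delta$, every completed attempt has $|\widehat D(e)-\partial g(e)|\le3\bar W$ for all $e\in\mathcal P^2$.*

*Proof. Duality.* The constraint defining $\omega(e\mid S)$ says that $h_S=(h(s_j))_j$ lies in $U=\epsilon\mathbb B_\infty+(\sigma/\sqrt r)\mathbb B_2$, where $\mathbb B_\infty$ and $\mathbb B_2$ are unit balls. Since $\mathcal F\times U$ is compact and convex, the minimax theorem gives
$$\omega(e\mid S)=\max_{h\in\mathcal F,z\in U}\inf_w\{\partial h(e)-w^\top(h_S-z)\}=\inf_w\max_{h\in\mathcal F,z\in U}\{\partial h(e)-w^\top(h_S-z)\}.$$
The inner maximum on the right is (3). The infimum is attained, because (3) is a seminorm of the finite-dimensional vector $(1,w)$. So (3) is at most $\bar W$ for a resolving block.

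*Bias.* A completed attempt with effort $u'$ lasts at least $u'$ rounds. An attempt with effort $u$ therefore starts no earlier than round $u$. On the event of Assumption 1, each $Y_j$ then contains drift at most $d(u)=\epsilon$. Since $(g-\bar g)/2\in\mathcal F$, extrapolation error and drift together contribute at most $2\bar W$.

*Noise.* Condition on the start of the attempt, and let $L'\ge L/2$ blocks resolve $e$. The noise in $\widehat D(e)$ is $\sum_qc_q\eta_q$, where $c_q=w_j\ell_q/(rL')$ during visit $j$ of a resolving block and $c_q=0$ otherwise. Each $c_q$ is $\mathcal H_q$-measurable.

Within a visit, $\sum_q\ell_q^2/H_q\le r$. Hence $\sum_qc_q^2\sigma^2/H_q\le\bar W^2/L'$ on every path. By (2) and the exponential supermartingale bound, the noise exceeds $\bar W$ in absolute value with probability at most $2e^{-L/4}$. A union bound over $K^2$ pairs and at most $T$ attempts finishes the proof. ∎

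### A.2 Proof of Theorem 1

Work on the event of Lemma 3. Since $|\partial(g-\bar g)|\le2W_1$, the initial active set contains $m^\star$ and has gaps at most $4W_1$. Line 4 never removes $m^\star$, and it leaves gaps at most $6\bar W$.

*Duration of an attempt.* At most $\log_2(2T)$ efforts are started, and $H$ is raised at most $\log_2(2T)$ times. So there are at most $J=2\log_2(2T)$ attempts.

Fix an attempt and denote its effort by $2u$, allowing $u=1/2$. Let $H^*$ be the longest episode up to its end, and put $v=\max\{u,H^*\}$. Every guess used so far satisfies $H\le2H^*$.

The attempt has fewer than $16nL$ visits. Each takes at most $2H$ rounds, apart from one possible interrupting episode. Its duration is therefore at most
$$32L\max\{2u,2H^*\}+H^*\le65Lv .$$
The same bound holds for all earlier attempts. With $\Lambda=65JL$, the attempt ends by round $\Lambda v$. Consequently $H^*\le\mathsf H(\Lambda v)\le\Lambda^\beta\mathsf H(v)$.

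*Gaps during the attempt.* Put $A=(2\Lambda^\beta)^{1/(1-\beta)}$ and $s=\min\{v/A,T/L\}$. We claim that
$$N(s)\le\lceil v/(2H^*)\rceil. \tag{4}$$
If $v\le H_0$, then $N(s)=1$. Otherwise,
$$\frac v{2H^*}\ge\frac{(v/H_0)^{1-\beta}}{2\Lambda^\beta}\ge(s/H_0)^{1-\beta}.$$

If $N(s)=1$, all active gaps are at most $4W_1=4W(N(s),s,d(s))$. If $N(s)\ge2$, then (4) forces $v=u$. The completed attempt with effort $u$ used an integer $n\ge u/(2H^*)$, so $n\ge N(s)$. By Lemma 1 and $s\le u$, the gaps are at most
$$6W(n,u,d(u))\le12W(N(s),s,d(s)).$$

*Summation.* The attempt lasts at most $\min\{65Lv,T\}\le65LAs$ rounds, so it costs at most $12\cdot65LA\,\Psi(T/L)$. Summing over $J$ attempts gives
$$12\Lambda A\,\Psi(T/L)=12(2\Lambda)^{1/(1-\beta)}\Psi(T/L),$$
which is the first claim.

*Total regret.* By the definition of $b_q$,
$$\mathfrak R_T=\mathfrak R_{\rm cal}+M_T^{\rm pool}+\mathfrak R^g_T-\sum_qH_qb_q-Z_T ,$$
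where $Z_T$ sums the differences between $f(x_{t,a_t})$ and its pre-round conditional mean. This is the decomposition of Anonymous (2027, Lemma 2). Azuma–Hoeffding gives $-Z_T\le\sqrt{(T/2)\log(1/\delta)}$ with probability at least $1-\delta$.

Every round $t$ of episode $q$ satisfies
$$t<2\max\{\tau_q,H_0\}. \tag{5}$$
Together with $|b_q|\le1$, this gives $\sum_qH_q|b_q|\le2H_0+\sum_td(t/2)$. ∎

### A.3 Proof of Theorem 2

Our hard instances have one action per configuration, and configuration $m$ always plays action $m$. The context is the round index, so the mean reward can be any function of $(t,m)$. The noise is $\mathcal N(0,\sigma^2)$, and the controller may see every reward.

The scheduler uses $H_q=\lfloor\mathsf H(\tau_q)\rfloor$, truncated at the horizon. By (5), every round $t$ of an untruncated episode has $\mathsf H(t)\le2\mathsf H(\tau_q)\le4H_q$. So for $s<T$, the number of episodes ending by round $s$ is at most
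$$\sum_{t\le s}\frac4{\mathsf H(t)}\le\frac4{1-\beta}(s/H_0)^{1-\beta}. \tag{6}$$

We repeatedly use one identity. At any configuration, the gaps under $g=\frac12+h$ and $g=\frac12-h$ sum to $\max h-\min h$.

**Lemma 4 (Testing).** *Let $0<t\le T$, $\epsilon=d(t)$ and $\mathcal P\subseteq\mathcal M$. Let $(h_i)_{i\in I}$ be a finite family in $\mathcal F$ with $|I|\ge N(t)/2$ and $\max_{\mathcal P}h_i-\min_{\mathcal P}h_i\ge\Delta$. Suppose that a map $\iota:\mathcal P\to I$ satisfies*
$$\sum_{i\ne\iota(m)}(|h_i(m)|-\epsilon)_+^2\le4\sigma^2|I|/t\qquad(m\in\mathcal P).$$
*Then every controller on $\mathcal P$ has an instance with $\Pr(\mathfrak R^g_T\ge c_\beta t\Delta/2)\ge1/6$.*

*Proof.* Call an episode *early* if it ends by round $c_\beta t$. By (6), there are at most $N(t)/8\le|I|/4$ early episodes. Their feedback and the controller's random seed determine the configurations used in the first $\lfloor c_\beta t\rfloor+1$ rounds.

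Consider the following laws of this feedback and seed.

- Under $P_0$, all mean rewards equal $1/2$.
- Under $P_i^\pm$, the values are $g=\frac12\pm h_i$. Early episodes have mean $\frac12\pm\operatorname{sign}(h_i(m))(|h_i(m)|-\epsilon)_+$, and later episodes have mean $g(m)$. Assumptions 1–3 hold.
- The law $Q_i^\pm$ is obtained from $P_i^\pm$ by resetting the early means to $1/2$ on $\iota^{-1}(i)$.

Let $\mathcal E_i$ be the event that no early episode plays in $\iota^{-1}(i)$. The laws $P_i^\pm$ and $Q_i^\pm$ agree on $\mathcal E_i$. The average of $P_0(\mathcal E_i)$ over $i$ is at least $3/4$.

By the chain rule and the hypothesis, the average of ${\rm KL}(P_0\|Q_i^\pm)$ is at most $2c_\beta$ for either sign. If $\sigma=0$, these laws coincide. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{c_\beta}\le1/\sqrt{32}$.

Let $\mathcal D_i^\pm$ be the event that the first $\lfloor c_\beta t\rfloor+1$ rounds have regret at least $c_\beta t\Delta/2$ with respect to $\frac12\pm h_i$. One of these two events always occurs. Hence
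$$P_i^+(\mathcal D_i^+)+P_i^-(\mathcal D_i^-)\ge P_0(\mathcal E_i)-{\rm TV}(P_0,Q_i^+)-{\rm TV}(P_0,Q_i^-).$$
The right side has average at least $3/4-2/\sqrt{32}>1/3$. ∎

To prove the theorem, choose $t\le T$ such that $n=N(t)$ and $\Delta=W(n,t,d(t))$ satisfy $t\Delta\ge\Psi(T)/2$. Take a system attaining this width.

The column sums $\sum_{i\ne j}E_{d(t)}(h_i,e_j)$ have average at most $\sigma^2n/t$. Let $I$ index those that are at most $2\sigma^2n/t$, so that $|I|\ge n/2$. Let $\mathcal P$ consist of the endpoints of the pairs $e_j$ with $j\in I$, and let $\iota(m)\in I$ index a pair containing $m$. Lemma 4 applies. ∎

### A.4 Bounding the width

**Lemma 5 (Rank bound).** *Let $n\ge\max\{1,2k\}$. Suppose that $x_1,\dots,x_n$ lie within distance $\kappa$ of a subspace $V$ with $\dim V\le k$. Suppose that for every $i$,*
$$\|\vartheta_i\|\le B,\qquad\langle\vartheta_i,x_i\rangle\ge\Delta,\qquad\sum_{j\ne i}\langle\vartheta_i,x_j\rangle^2\le na^2.$$
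*Then $\Delta\le2B\kappa+2a\sqrt k$.*

*Proof.* Assume $\Delta>0$, and shrink each $\vartheta_i$ until $\langle\vartheta_i,x_i\rangle=\Delta$. The matrix $G=(\langle\vartheta_i,x_j\rangle)$ equals $\Delta I+Z$, where $\operatorname{tr}Z=0$ and $\|Z\|_F\le na$.

Splitting each $x_j$ along $V$ and $V^\perp$ gives $G=G'+G''$. Here $\operatorname{rank}G'\le k$, and $G''$ has nuclear norm at most $(\sqrt nB)(\sqrt n\kappa)$. Let $\Pi$ be the orthogonal projection onto the column space of $G'$. Then
$$\Delta n/2-na\sqrt k\le\Delta\operatorname{tr}(I-\Pi)-\operatorname{tr}(\Pi Z)=\operatorname{tr}((I-\Pi)G'')\le nB\kappa .\qquad∎$$

**Lemma 6 (Width bounds).** *Fix any $\theta\in\Theta$ and its features.*

*(a) If $n\ge2k$, then $W(n,t,\epsilon)\le2B\kappa_k+4\sqrt k\,(\sigma/\sqrt t+\epsilon)$.*

*(b) Suppose that $\mathcal M$ splits into $P$ cells, and that the features of each cell lie within distance $\kappa$ of a subspace of dimension at most $k$, where $k\ge1$. If $n\ge2kP$, then $W(n,t,\epsilon)\le4B\kappa+4\sqrt k\,(\sigma\sqrt{P/t}+\epsilon)$.*

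*Proof.* Take a system attaining $W=W(n,t,\epsilon)$, and write $h_i(m)=\langle\vartheta_i,\psi_m\rangle$ with $\|\vartheta_i\|\le B$.

(a) The triangle inequality gives
$$\Big(\sum_{j\ne i}\partial h_i(e_j)^2\Big)^{1/2}\le\sqrt2\,\big(\sigma\sqrt{n/t}+\epsilon\sqrt{2n}\big).$$
Apply Lemma 5 to the feature differences of the pairs, with $a=2(\sigma/\sqrt t+\epsilon)$.

(b) After a possible sign change, $h_i(z_i)\ge W/2$ at some endpoint $z_i$ of $e_i$. Some cell contains $z_i$ for $n'\ge n/P\ge2k$ indices. Among these indices,
$$\Big(\sum_{j\ne i}h_i(z_j)^2\Big)^{1/2}\le\sigma\sqrt{n/t}+\epsilon\sqrt{n'}.$$
Apply Lemma 5 to them, with $a=\sigma\sqrt{P/t}+\epsilon$. ∎

**Proof of Corollary 1.** (a) Let $k=\lfloor2\gamma_s(\theta)\rfloor$. If $k+1>s$, the claim follows from $\mathfrak R^g_T\le T$.

Otherwise, choose $k+1$ features successively, each at distance at least $\kappa_k/2$ from the span of its predecessors. This is possible by the definition of $\kappa_k$. Their Gram matrix $G$ has $\det G\ge(\kappa_k^2/4)^{k+1}$.

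Repeat each of them $r=\lfloor s/(k+1)\rfloor$ times. Minkowski's determinant inequality gives
$$k+1>2\gamma_s(\theta)\ge\log\det(I+rw_0G)\ge(k+1)\log(1+rw_0\kappa_k^2/4).$$
Thus $\kappa_k^2\le14(k+1)/(w_0s)$.

Apply Theorem 1 with $\beta=0$ and $H_0=H_{\max}$. If $N(t)<2k$, then $t\le2kH_{\max}$ and $W\le1$. Otherwise Lemma 6(a) applies, and its last term vanishes unless $t>1$. Therefore
$$\Psi(T)\le2kH_{\max}+2TB\kappa_k+4\sqrt k\,\big(\sigma\sqrt T+C_dT^{(1-\alpha)_+}\big).$$
Since $s\le T$, this proves (a).

(b) If $N(t)<2K$, then $t\le H_0(2K)^{1/(1-\beta)}$. Otherwise use Lemma 6(b) with singleton cells, $k=1$ and $\kappa=0$. ∎

### A.5 Proof of Theorem 3

*Upper bound.* Let $k'$ be the least $k$ with $TB\kappa_k\le\sigma\sqrt{kT}$. It exists because $\kappa_K=0$. Minimality gives $\sigma\sqrt{k'T}\le\Phi_T+\sigma\sqrt T$.

For $t\le T$, take $k=\min\{k',\lfloor N(t)/2\rfloor\}$. Since $\alpha\ge1/2$, and $k\ge1$ implies $t>1$, Lemma 6(a) yields
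$$tW(N(t),t,d(t))\le2tB\kappa_k+4(\sigma+C_d)\sqrt{k'T}.$$
If $k=k'$, then $tB\kappa_k\le\sigma\sqrt{k'T}$. Otherwise $t\le H_0(2k+2)^{1/(1-\beta)}$, so $tB\kappa_k\le2^{1/(1-\beta)}\Phi_T$. Now apply Theorem 1.

*Lower bound, first summand.* Use the scheduler of Section A.3, with no noise and no drift. Give the deterministic controller the constant reward $1/2$, and let $V$ be the span of the features of its first $k$ choices.

There is $\vartheta\perp V$ with $\|\vartheta\|\le B$ such that $h=\langle\vartheta,\psi_\cdot\rangle$ has $\max h-\min h\ge B\kappa_k$. Both $\frac12+h$ and $\frac12-h$ lie in $\mathcal G$ and produce the same first $k+1$ choices. By (6), these choices occupy at least $\min\{T,c_\beta H_0(k+1)^{1/(1-\beta)}\}$ rounds. For the maximizing $k$, one sign therefore gives regret at least $c_\beta/2$ times the first summand.

*Lower bound, second summand.* This part parallels the effective-dimension bound of Ma & Scarlett (2026). Use Gaussian noise and no drift. Let $\pi(m)$ be the expected fraction of rounds spent on $m$ when $g\equiv1/2$, and put
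$$\Sigma=\sum_m\pi(m)\psi_m\psi_m^\top,\qquad M=B^{-2}I+T\Sigma/\sigma^2,\qquad a=\max_{m,m'}\|\psi_m-\psi_{m'}\|_{M^{-1}}.$$

Fix $k$. If at most $k$ eigenvalues of $\Sigma$ exceed $\sigma^2/(TB^2)$, then $M^{-1}\succeq(B^2/2)I$ on the orthogonal complement of their eigenvectors. Hence $a\ge B\kappa_k/\sqrt2$.

Otherwise, $M^{-1/2}\Sigma M^{-1/2}$ has at least $k+1$ eigenvalues above $\sigma^2/(2T)$. The covariance $\Sigma'$ of $\psi_m$ under $\pi$ differs from $\Sigma$ by a matrix of rank at most one. Averaging over independent $m,m'\sim\pi$ and using eigenvalue interlacing gives
$$a^2\ge2\operatorname{tr}(M^{-1}\Sigma')\ge k\sigma^2/T.$$
Thus $\sqrt2\,Ta$ is at least the second summand.

Assume $a>0$. For a pair attaining $a$, set $\vartheta=M^{-1}(\psi_m-\psi_{m'})/(2a)$ and $h=\langle\vartheta,\psi_\cdot\rangle$. Then $\vartheta^\top M\vartheta=1/4$, so $h\in\mathcal F$. Also $\max h-\min h\ge a/2$.

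The KL divergence from the law under $g\equiv1/2$ to the law under $\frac12\pm h$ is at most $1/8$. Each total variation distance is therefore at most $1/4$. On every trajectory, one sign has regret at least $Ta/4$. So under one of the two instances this happens with probability at least $1/4$.

Taking the larger summand and using $c_\beta\le1/32$ completes the proof. ∎

### A.6 Proof of Corollary 2

The Matérn spectral density satisfies $S(\xi)\asymp(1+|\xi|^2)^{-\nu-p/2}$. Use the features $\psi_z(\xi)=e^{i\xi\cdot z}\sqrt{S(\xi)}$ in $L^2(\mathbb R^p;\mathbb C)$, viewed as a real Hilbert space.

*Upper bound.* Integrating $\min\{2,|\xi||z-z'|\}^2S(\xi)$ gives $\|\psi_z-\psi_{z'}\|\lesssim|z-z'|^{\min\{\nu,1/2\}}$. Hence a net of $\mathcal M$ of size $T^{O(1)}$ loses $O(1)$ total regret.

Split the cube into $j^p$ equal cells, and let $\ell=\lfloor\nu\rfloor+1$. In a cell with center $z_0$, replace $e^{i\xi\cdot(z-z_0)}$ by its Taylor polynomial of degree $\ell-1$ when $|\xi|\le j$, and by zero otherwise. The resulting features span a space of dimension at most $k_0=\binom{\ell-1+p}{p}$. Their squared error is at most
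$$C\int\min\{1,|\xi|/j\}^{2\ell}S(\xi)\,d\xi\lesssim j^{-2\nu}.$$

If $N(t)<2k_0$, then $t=O(1)$. Otherwise, apply Lemma 6(b) with
$$j=\big\lfloor\min\{(N(t)/2k_0)^{1/p},\ t^{1/(2\nu+p)}\}\big\rfloor\ge1 .$$
This gives
$$W(N(t),t,d(t))\lesssim t^{-(1-\beta)\nu/p}+t^{-\nu/(2\nu+p)}+t^{-\alpha},$$
so $\Psi(T)\lesssim T^\zeta$.

*Lower bound.* We use bump functions, as in Bull (2011). Let $0\le\phi\le1$ be smooth, supported in $(0,1)^p$, and equal to one on $[1/4,3/4]^p$. A copy rescaled to a cell of side $1/j$ has squared RKHS norm at most
$$C\int j^{-2p}|\hat\phi(\xi/j)|^2/S(\xi)\,d\xi\lesssim j^{2\nu}.$$
For a small constant $c$, the $j^p$ disjoint bumps of height $cj^{-\nu}$ therefore lie in $\mathcal F$. For $j\le T$, each attains both its height and zero on the grid.

The proof of Lemma 4 does not require $\mathcal P$ to be finite. We apply it three times, with $t=T$ and $\mathcal P=\mathcal M$.

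1. Take $j=\lceil N(T)^{1/p}\rceil$, and let $\iota(m)$ be a cell containing $m$. The sum in Lemma 4 vanishes. The regret is $\Omega(T^{1-(1-\beta)\nu/p})$.
2. Take $j=\lceil T^{1/(2\nu+p)}\rceil$, list each bump $N(T)$ times, and choose $\iota$ arbitrarily. The sum is at most $|I|c^2j^{-2\nu-p}\le4\sigma^2|I|/T$ when $c\le2\sigma$. The regret is $\Omega(T^{(\nu+p)/(2\nu+p)})$.
3. List the single function $\min\{c,d(T)\}\phi$ exactly $N(T)$ times. The sum vanishes. The regret is $\Omega(T^{1-\alpha})$. ∎

### A.7 Proof of Proposition 1

Let $n\ge4$ be a power of two. The features are the standard basis $v_1,\dots,v_n$ of $\mathbb R^n$ together with a normalized Hadamard basis. Set $B=1/2$, $\sigma=1$, $C_d=\beta=0$, $H_0=n$ and $T=n^2$.

The pairs $(v_{2i-1},v_{2i})$ and the functions $\frac12\langle v_{2i-1},\cdot\rangle$ show that $W(n/2,T/2,0)\ge1/2$. Thus $\Psi(T)\ge T/4$.

If $\dim V\le n/2$, the average of $\operatorname{dist}^2(v_i-v_j,V)$ over $i,j$ is at least $2(n/2-1)/n\ge1/2$. Thus $\kappa_{n/2}\ge1/\sqrt2$ and $\Phi_T\ge T/6$.

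For the randomized controller, write $g=\frac12+\langle\vartheta,\psi_\cdot\rangle$ with $\|\vartheta\|\le1/2$. Draw $m$ uniformly from one basis and visit it with quota $n$, which takes at most $2n$ rounds. Every $m'$ in the other basis has $|\langle\psi_m,\psi_{m'}\rangle|=n^{-1/2}$. So
$$n\langle\psi_m,\psi_{m'}\rangle\,(Y-\tfrac12)$$
has conditional mean $g(m')-\frac12$ and conditional second moment at most $\|\vartheta\|^2+1\le2$.

By Chebyshev's inequality, an average of $\lceil n^{2/3}\rceil$ such variables has error at most $3n^{-1/3}$ with conditional probability at least $3/4$. For each basis, take the median of $O(\log(n/\delta))$ successive averages. By Azuma–Hoeffding and a union bound, all $2n$ values are then estimated within $3n^{-1/3}$ with probability at least $1-\delta$.

Committing to the largest estimate gives regret $\widetilde O(n^{5/3})=\widetilde O(T^{5/6})$. ∎
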